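# Exact inversion of integer matrices in nearly optimal time by recursion over incoming nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact inverse of an $n\times n$ matrix with $b$-bit integer entries can occupy $\Theta(n^3b)$ bits. Storjohann showed how to compute it in nearly that time, with randomization, when the matrix is well conditioned, leaving the ill-conditioned case open. We give a deterministic algorithm that inverts every nonsingular integer matrix in $\tilde O(n^3b)$ bit operations, without fast matrix multiplication. The matrix is built one node, that is, one row and column, at a time. Its inverse is updated recursively in a compressed form of $\tilde O(n^2b)$ bits. The same bound follows for exact LU factorization and Gram–Schmidt orthogonalization. The method also maintains an exact determinant in $\tilde O(n^2b)$ amortized bit operations per rank-one update.

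**Keywords:** Matrix inversion, bit complexity, node recursion, Smith form, low-rank approximation.

## 1. Introduction

In exact linear algebra the numbers grow with the dimension, so the cost of an algorithm is measured in bit operations. Throughout the paper,

- $\mathbf A\in\mathbb Z^{n\times n}$, $n\ge2$, has entries of absolute value at most $2^b$, for an integer $b\ge1$;
- $\tilde O$ suppresses factors polylogarithmic in $n$, $b$ and its argument;
- $\omega$ is the exponent of matrix multiplication.

Writing down $\mathbf A^{-1}$ can take $\Omega(n^3b)$ bits. For example, the bidiagonal matrix with $1$ on the diagonal and $-2^b$ above it has inverse entries $2^{b(j-i)}$ for $j\ge i$. Elimination with Chinese remaindering costs about $n^{\omega+1}b$ bit operations. We ask whether every integer matrix can be inverted in $\tilde O(n^3b)$.

Our starting point is the node-recursive regression of Venkitaraman, Chatterjee and Wahlberg [1]. When their graph gains a node, they keep the old inverse and correct it through a Schur complement. Run in exact arithmetic, a recursion of this kind rewrites about $n^3b$ bits at every node. We show that it can instead be run on a compressed inverse. Our contributions are:

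- a recursion that maintains the exact inverse in $\tilde O(n^2b)$ amortized bit operations per node;
- deterministic inversion in $\tilde O(n^3b)$ bit operations, whatever the condition number;
- applications to exact factorizations and dynamic determinants.

### 1.1 Literature survey

For polynomial matrices, inversion in nearly the size of the output was achieved by Jeannerod and Villard for generic input [2], by Storjohann with randomization [3], and by Zhou, Labahn and Storjohann deterministically [4].

For integer matrices the closest work is [3]. It gives a Las Vegas algorithm of cost $\tilde O(n^3(b+\log\kappa))$, where $\kappa$ is the condition number. Its *outer product adjoint formula* stores $\mathbf A^{-1}$ modulo the integers compactly, and we use that representation. Birmpilis, Labahn and Storjohann later gave a fast randomized method for this fractional part [5]. The obstacle is the integer part. The example above has no fractional part and has $\log\kappa=\Theta(nb)$, so the bound of [3] becomes $\tilde O(n^4b)$. To our knowledge, the best bound for all inputs has remained about $n^{\omega+1}b$. This is $n^{3.25}b$ with the recent estimate $\omega\le9/4$ (see [6]).

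The determinant alone has a Las Vegas algorithm of cost about $n^\omega b$ [7]. Dynamic inverses [8] and dynamic Frobenius forms [9, 10, 11] have been studied in terms of field operations. Those bounds do not account for the growth of integers.

We now describe our representation and recall the recursion.

### 1.2 Outer product lists

A *term* is a triple $(\mathbf y,\mathbf z,s)$ with $\mathbf y,\mathbf z\in\mathbb Z^n$ and $s$ a positive integer. Its *value* is $\mathbf y\mathbf z^\top/s$, and its *width* is the largest bit length among $s$ and the entries of $\mathbf y,\mathbf z$.

The value of a *list* of terms is the sum of their values. Its *length* is the number of terms, and its *weight* is the sum of their widths. A list is *dyadic* if every $s$ is a power of two. For rational arrays, $\equiv$ means that the difference is integral.

We use the fact that integer multiplication, division and extended gcd take quasi-linear time [12].

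**Lemma 1.** *Let a list have value $\mathbf X$, length $J$ and weight $W$. An entry of $\mathbf X$ can be computed exactly in $\tilde O(W)$ bit operations. If $\mathbf w$ has $r$-bit integer entries, then $\mathbf X\mathbf w$ and $\mathbf X^\top\mathbf w$ can be computed exactly in $\tilde O(n(W+Jr))$.*

*Proof.* For a term of width $W_i$, forming $\mathbf y(\mathbf z^\top\mathbf w)$ costs $\tilde O(n(W_i+r))$. Each coordinate of $\mathbf X\mathbf w$ is then a sum of fractions of total bit length $\tilde O(W+Jr)$. We add these along a balanced binary tree. The transpose and a single entry are treated in the same way. ∎

### 1.3 The bordering recursion

Consider nonsingular integer matrices $\mathbf A_1,\dots,\mathbf A_n$, with $\mathbf A_m$ of order $m$ and entries bounded by $2^b$, such that

$$\mathbf A_{m+1}=\begin{bmatrix}\mathbf A_m&\mathbf u\\ \mathbf v^\top&c\end{bmatrix}.$$

We call $(\mathbf u,\mathbf v,c)$ the incoming node. Let $\Delta_m=\det\mathbf A_m$, and let $\mathbf B_m$ be $\mathbf A_m^{-1}$ padded with zeros to order $n$. Vectors are padded likewise. We set $\Delta_0=1$ and $\mathbf B_0=\mathbf 0$. The classical block inversion formula, on which the recursion of [1] also rests, gives

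$$\Delta_{m+1}=\Delta_m(c-\mathbf v^\top\mathbf B_m\mathbf u),\qquad 
\mathbf B_{m+1}=\mathbf B_m+\frac{\mathbf y\mathbf z^\top}{\Delta_m\Delta_{m+1}},\tag{1}$$

where

$$\mathbf y=\Delta_m(\mathbf e_{m+1}-\mathbf B_m\mathbf u),\qquad 
\mathbf z=\Delta_m(\mathbf e_{m+1}-\mathbf B_m^\top\mathbf v).\tag{2}$$

The vectors $\mathbf y,\mathbf z$ are the last column and row of the adjugate of $\mathbf A_{m+1}$. Put $h=\lceil n(b+\log_2n)\rceil$. By Hadamard's inequality, their entries and all $\Delta_m$ are integers of absolute value at most $2^h$.

Thus (1) expresses $\mathbf B_m$ as a list of weight $O(mh)$. Our task is to keep the weight at $\tilde O(h)$.

## 2. Node-Recursive Exact Inversion

**Proposition 1.** *There is a deterministic online algorithm that, for every $m\le n$, processes the first $m$ nodes in a total of $\tilde O(mn^2b)$ bit operations. After node $m$ it holds $\Delta_m$ and a representation of $\tilde O(n^2b)$ bits, from which it computes exactly*

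1. *any entry of $\mathbf A_m^{-1}$ in $\tilde O(nb)$ bit operations;*
2. *$\mathbf A_m^{-1}\mathbf w$ and $\mathbf A_m^{-\top}\mathbf w$ in $\tilde O(n^2b)$ bit operations, for any integer vector $\mathbf w$ with entries bounded by $2^b$.*

The proof is in Section 5, and Algorithm 1 summarizes the method.

The representation consists of two lists. The *residue list* has a value $\mathbf F_m\equiv\mathbf B_m$. The *approximation list* is dyadic, and its value $\tilde{\mathbf B}_m$ satisfies

$$\|\tilde{\mathbf B}_m-\mathbf B_m\|_F\le 2^{-b}/(4n).\tag{3}$$

The vector $(\mathbf B_m-\mathbf F_m)\mathbf w$ is integral, and (3) determines it to within $1/4$. Hence

$$\mathbf B_m\mathbf w=\mathbf F_m\mathbf w+\operatorname{round}\big(\tilde{\mathbf B}_m\mathbf w-\mathbf F_m\mathbf w\big).\tag{4}$$

The same holds for the transposes and for single entries.

The condition number plays no role, for two reasons. First, (4) makes every increment in (1) exact, so earlier rounding errors are never multiplied by an inverse. Second, although a single singular value of $\mathbf B_m$ can be as large as $2^{\Theta(h)}$, the product of all those exceeding $1$ is still only $2^{O(h)}$. Few directions therefore need high precision.

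The open problem is now settled by a suitable embedding.

**Corollary 1.** *A deterministic algorithm decides whether $\mathbf A$ is nonsingular and, if so, computes $\mathbf A^{-1}$ and $\det\mathbf A$ exactly, in $\tilde O(n^3b)$ bit operations.*

*Proof.* Apply Proposition 1 to the leading principal submatrices of

$$\mathbf K=\begin{bmatrix}\mathbf I&\mathbf A\\ \mathbf A^\top&\mathbf 0\end{bmatrix}.\tag{5}$$

Let $\mathbf A_{[k]}$ consist of the first $k$ columns of $\mathbf A$. The first $n$ leading minors of $\mathbf K$ equal $1$, and the one of order $n+k$ is $(-1)^k\det(\mathbf A_{[k]}^\top\mathbf A_{[k]})$. One of them vanishes exactly when $\mathbf A$ is singular, and (1) detects the first zero.

Otherwise $\mathbf A^{-1}$ is the lower left block of $\mathbf K^{-1}$, and we query its $n^2$ entries. Also $|\det\mathbf A|=|\det\mathbf K|^{1/2}$. At most $h$ primes divide this number, so a remainder tree [12] finds an odd prime of size $\tilde O(h)$ that does not. Gaussian elimination modulo that prime gives the sign. ∎

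### 2.1 The choice of the precision

A *block* of level $\ell$ is an interval $(i,j]\subseteq(0,n]$ with $j-i=2^\ell$ and $2^\ell\mid i$. Its *increment* is $\mathbf B_j-\mathbf B_i$, which has rank at most $2^\ell$ by (1).

The binary expansion of $m$ partitions $(0,m]$ into blocks of distinct levels, whose increments sum to $\mathbf B_m$. We store one dyadic list for each block, and their concatenation is the approximation list. Blocks are merged as in the logarithmic method of Bentley and Saxe [13].

Let $\rho$ be the least power of two with $\rho\ge64n^2$. The list of a block of level $\ell$ will approximate its increment with Frobenius error at most

$$\delta_\ell=2^{-b}\rho^{\,\ell-\lfloor\log_2n\rfloor-1}.\tag{6}$$

These errors sum to at most $2^{1-b}/\rho$, which implies (3). Note that $\log(1/\delta_\ell)=O(b+\log^2n)$.

> **Algorithm 1: Node-recursive exact inversion**
>
> Start with empty lists and $\Delta_0=1$. For $m=0,\dots,n-1$:
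>
> 1. Receive $(\mathbf u,\mathbf v,c)$. Compute $\mathbf B_m\mathbf u$ and $\mathbf B_m^\top\mathbf v$ by (4).
> 2. Compute $\Delta_{m+1},\mathbf y,\mathbf z$ by (1) and (2).
> 3. Add the new term of (1) to the residue list, and reduce the list by Lemma 3.
> 4. Round the new term to obtain the list of the block $(m,m+1]$.
> 5. While two blocks have the same level, concatenate their lists and compress the result by Lemma 4.

## 3. Applications

### 3.1 Exact orthogonalization and triangular factorization

**Corollary 2.** *For nonsingular $\mathbf A$, the exact unnormalized Gram–Schmidt vectors of its columns can be computed deterministically in $\tilde O(n^3b)$ bit operations. The same holds for the factorization $\mathbf A=\mathbf L\mathbf D\mathbf U$ with unit triangular $\mathbf L,\mathbf U$, when all leading minors are nonzero.*

*Proof.* Run the recursion on (5). After node $n+k$, query the last column of the current inverse, and let $\mathbf x$ be its first $n$ entries. Then $\mathbf x$ lies in the column space of $\mathbf A_{[k]}$, and $\mathbf A_{[k]}^\top\mathbf x=\mathbf e_k$. So $\mathbf x/\|\mathbf x\|^2$ is the $k$th Gram–Schmidt vector.

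For the factorization, run the recursion on $\left[\begin{smallmatrix}\mathbf I&\mathbf A\\ \mathbf 0&\mathbf A\end{smallmatrix}\right]$. The same query now gives $\mathbf x=-\mathbf A_{[k]}\mathbf A_k^{-1}\mathbf e_k=-\mathbf L\mathbf e_k$, where $\mathbf A_k$ is the leading block of $\mathbf A$ of order $k$. Ratios of consecutive determinants give $\mathbf D$, and repeating with $\mathbf A^\top$ gives $\mathbf U$. ∎

### 3.2 Exact determinants under rank-one updates

**Corollary 3.** *Suppose $\mathbf A$ undergoes integer updates $\mathbf A\leftarrow\mathbf A+\mathbf u\mathbf v^\top$ and is nonsingular throughout, with all entries of $\mathbf A,\mathbf u,\mathbf v$ bounded by $2^b$. After $\tilde O(n^3b)$ preprocessing, its determinant can be maintained deterministically in $\tilde O(n^2b)$ amortized bit operations per update. The queries of Proposition 1 remain available.*

*Proof.* Process (5), and treat each update as an incoming node with $c=-1$. Its column is $(\mathbf u;\mathbf 0)$ and its row is $(\mathbf 0;\mathbf v)^\top$ on the first $2n$ coordinates. Both are zero on the nodes of earlier updates.

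After $j$ updates, the Schur complement of the trailing block $-\mathbf I_j$ is $\left[\begin{smallmatrix}\mathbf I&\mathbf A'\\ \mathbf A^\top&\mathbf 0\end{smallmatrix}\right]$, where $\mathbf A$ is the initial matrix and $\mathbf A'$ the current one. So the whole matrix has determinant $(-1)^{n+j}\det\mathbf A\det\mathbf A'\neq0$, and its inverse contains $\mathbf A'^{-1}$ as a block. Restart after every $n$ updates. ∎

An edge insertion or deletion is a rank-one update of the reduced graph Laplacian. Hence the exact number of spanning trees of a simple graph that stays connected can be maintained in $\tilde O(n^2)$ amortized bit operations per update. Running the $O(n^{1.407})$ algorithm of [8] modulo enough primes costs about $n^{2.407}$, and recomputation by [7] costs about $n^\omega$.

## 4. Discussion and Conclusions

Exact inversion of integer matrices has worst-case bit complexity $n^3b$, up to polylogarithmic factors. Reaching this bound requires no randomness, no fast matrix multiplication and no assumption on conditioning.

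Our bounds per node are amortized, and we have not optimized the logarithmic factors or implemented the method. If only one determinant is wanted and randomness is allowed, [7] remains asymptotically faster. We do not know whether our compressed inverse can be constructed deterministically in about $n^\omega b$ bit operations.

## 5. Proof of Proposition 1

### 5.1 Updating the residue list

Call $\mathbf S=\operatorname{diag}(s_1,\dots,s_k)$ a *chain* if the $s_i$ are positive integers with $s_{i+1}\mid s_i$. We maintain

$$\mathbf B_m\equiv\mathbf F_m=\mathbf Y\mathbf S^{-1}\mathbf Z^\top,\qquad \det\mathbf S=|\Delta_m|.\tag{7}$$

Here $\mathbf S$ is a chain of order $m$, and $\mathbf Y,\mathbf Z$ are integer matrices. Their $i$th columns are always kept reduced modulo $s_i$, which does not affect the congruence. The corresponding list has weight $O(m+\log|\Delta_m|)=O(h)$.

The *order* of an integer vector $\mathbf p$ with respect to $\mathbf S$ is the least $o\ge1$ with $o\,\mathbf S^{-1}\mathbf p\equiv\mathbf 0$.

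**Lemma 2.** *Let $\mathbf S$ be a $k\times k$ chain, and let $\mathbf Y,\mathbf Z$ have $k$ columns and at most $n+1$ rows each. Suppose $\mathbf Y\mathbf S^{-1}\mathbf p\equiv\mathbf 0$, where $\mathbf p$ is reduced modulo $\mathbf S$ and has order $o$. In $\tilde O(n(k+\log\det\mathbf S))$ bit operations we can find a $k\times k$ chain $\mathbf S'$ and matrices $\mathbf Y',\mathbf Z'$ with*

$$\mathbf Y'\mathbf S'^{-1}\mathbf Z'^\top\equiv\mathbf Y\mathbf S^{-1}\mathbf Z^\top,\qquad\det\mathbf S'=\det\mathbf S/o.$$

*Each row of $\mathbf Y'$ has the same order with respect to $\mathbf S'$ as the corresponding row of $\mathbf Y$ has with respect to $\mathbf S$.*

*Proof.* We use a standard device (cf. [14]). Given integers $a,a'$ and $s\ge1$, one can find in quasi-linear time an integer $t$ with

$$\gcd(a+ta',s)=\gcd(a,a',s).\tag{8}$$

Indeed, let $d$ be the right side, and let $t$ be the largest divisor of $s/d$ coprime to $a/d$. Every prime factor of $s/d$ divides exactly one of $a/d$ and $ta'/d$, which proves (8). To compute $t$, divide $s/d$ by its gcd with $(a/d)^{2^j}\bmod(s/d)$, for the least $j\geq0$ with $2^j\ge\log_2s$.

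Regard $\mathbf p$ and the rows $\zeta$ of $\mathbf Z$ as elements of $G=\bigoplus_i\mathbb Z/s_i$. Regard each row $\eta$ of $\mathbf Y$ as the character $\zeta\mapsto\sum_i\eta_i\zeta_i/s_i\in\mathbb Q/\mathbb Z$. By assumption, these characters vanish on $\mathbf p$. Each of the following moves is an automorphism of $G$, paired with the change of characters that preserves all their values:

- (a) $\zeta_{i+1}\leftarrow\zeta_{i+1}+t\zeta_i$ and $\eta_i\leftarrow\eta_i-t(s_i/s_{i+1})\eta_{i+1}$;
- (b) $\zeta_i\leftarrow\zeta_i+t(s_i/s_{i+1})\zeta_{i+1}$ and $\eta_{i+1}\leftarrow\eta_{i+1}-t\eta_i$;
- (c) $\zeta_i\leftarrow e^{-1}\zeta_i$ and $\eta_i\leftarrow e\eta_i$, for a unit $e$ modulo $s_i$.

Every move is applied to $\mathbf p$ and to all rows. Write $g_i=\gcd(p_i,s_i)$ and $o_i=s_i/g_i$ for the current values.

*First sweep.* For $i=1,\dots,k-1$, use (a) and (8) to replace $g_{i+1}$ by $\gcd(g_{i+1},g_i)$. Afterwards $g_{i+1}\mid g_i$ for all $i$.

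*Second sweep.* For $i=k-1,\dots,1$, use (b) and (8) to replace $g_i$ by $\gcd\big(g_i,(s_i/s_{i+1})g_{i+1}\big)$. The new $g_{i+1}$ divides the old $g_{i+1}$, and hence the old $g_i$. It therefore divides the new $g_i$. Also, the new $g_i$ divides $s_i/o_{i+1}$. So at the end

$$g_{i+1}\mid g_i\quad\text{and}\quad o_{i+1}\mid o_i\qquad\text{for all }i<k.$$

*Scaling.* By (8), some $e=p_i/g_i+to_i$ is a unit modulo $s_i$. It satisfies $eg_i=p_i$ in $\mathbb Z/s_i$. After (c) we may thus assume $p_i=g_i$ for every $i$. The order of $\mathbf p$ is $o=o_1$.

*The quotient.* Put $o_{k+1}=1$ and $s_i'=g_io_{i+1}$. These numbers form a chain with product $\det\mathbf S/o$. Define $\pi:G\to\bigoplus_i\mathbb Z/s_i'$ by

$$\pi(\zeta)_i=\zeta_i-(g_i/g_{i+1})\zeta_{i+1}\quad(i<k),\qquad\pi(\zeta)_k=\zeta_k.$$

This is well defined because $s_i'\mid s_i$ and $(g_i/g_{i+1})s_{i+1}=s_i'$. It is onto because its matrix is unit triangular, and $\pi(\mathbf p)=0$. By counting, its kernel is exactly $\langle\mathbf p\rangle$.

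Every row $\eta$ of $\mathbf Y$ therefore equals $\eta'\circ\pi$ for a unique character $\eta'$, which has the same order. Evaluating at the $i$th unit vector gives

$$\eta_i'/s_i'\equiv(\eta_i+\eta_{i-1}')/s_i,\qquad\eta_0'=0,$$

and this computes $\eta'$ in one pass. Take the $\eta'$ as the rows of $\mathbf Y'$ and the $\pi(\zeta)$ as the rows of $\mathbf Z'$.

For each row, index $i$ requires $O(1)$ operations on integers of $O(1+\log s_{\max(i-1,1)})$ bits. Summing over $i$ and over the rows gives the stated cost. ∎

The incoming node itself supplies the two vectors to which we apply this lemma.

**Lemma 3.** *Given (7) for $m$, the incoming node, and $\mathbf y,\mathbf z,\Delta_{m+1}$, we can obtain (7) for $m+1$ in $\tilde O(nh)$ bit operations.*

*Proof.* Let $\epsilon$ be the sign of $\Delta_m\Delta_{m+1}$, and put

$$\hat{\mathbf Y}=[\epsilon\mathbf y\ \ \mathbf Y],\qquad\hat{\mathbf Z}=[\mathbf z\ \ \mathbf Z],\qquad\hat{\mathbf S}=\operatorname{diag}(|\Delta_m\Delta_{m+1}|,\mathbf S).$$

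Then $\hat{\mathbf S}$ is a chain, and $\mathbf B_{m+1}\equiv\hat{\mathbf Y}\hat{\mathbf S}^{-1}\hat{\mathbf Z}^\top$ by (1). Define

$$\mathbf p=(\Delta_{m+1};\ \mathbf Z^\top\mathbf u),\qquad\mathbf q=(\epsilon\Delta_{m+1};\ \mathbf Y^\top\mathbf v).$$

In each vector, the first coordinate has order $|\Delta_m|$ and the others have order dividing $\det\mathbf S=|\Delta_m|$. So both vectors have order $|\Delta_m|$. By (1), (2) and (7),

$$\begin{aligned}
\hat{\mathbf Y}\hat{\mathbf S}^{-1}\mathbf p&\equiv\mathbf y/\Delta_m+\mathbf B_m\mathbf u=\mathbf e_{m+1}\equiv\mathbf 0,\\
\hat{\mathbf Z}\hat{\mathbf S}^{-1}\mathbf q&\equiv\mathbf z/\Delta_m+\mathbf B_m^\top\mathbf v=\mathbf e_{m+1}\equiv\mathbf 0,\\
\mathbf q^\top\hat{\mathbf S}^{-1}\mathbf p&\equiv\Delta_{m+1}/\Delta_m+\mathbf v^\top\mathbf B_m\mathbf u=c\equiv0.
\end{aligned}$$

Append $\mathbf q^\top$ as a row to $\hat{\mathbf Y}$. The first and third relations allow us to apply Lemma 2 with $\mathbf p$. We obtain $\mathbf Y_1,\mathbf S_1,\mathbf Z_1$ and an extra row $\mathbf q_1^\top$ of order $|\Delta_m|$.

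The second relation gives $\mathbf Z_1\mathbf S_1^{-1}\mathbf q_1\equiv\mathbf 0$. Apply Lemma 2 again, with $\mathbf q_1$ and with the roles of $\mathbf Y_1$ and $\mathbf Z_1$ exchanged. The final chain has determinant $\det\hat{\mathbf S}/\Delta_m^2=|\Delta_{m+1}|$. Since $\log\det\hat{\mathbf S}=O(h)$, the cost is $\tilde O(nh)$. ∎

### 5.2 Compressing the approximation list

We use the column pivoting rule of Businger and Golub [15], and round each term to a precision suited to its own size. For $\delta>0$ define

$$\Phi(\mathbf X)=\ln\det(\mathbf I+\mathbf X\mathbf X^\top/\delta^2)=\sum_i\ln\big(1+\sigma_i(\mathbf X)^2/\delta^2\big).$$

Such log-determinants are a familiar potential for greedy selection. Here $\Phi$ bounds both the number of terms and their total width.

**Lemma 4.** *Let $\delta=2^{-\gamma}$ for an integer $\gamma\ge0$. Suppose a dyadic list has a value $\mathbf X$ within Frobenius distance $\delta$ of a matrix of rank at most $k$, where $k\ge1$. We can compute a dyadic list with*

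- *value within Frobenius distance $16n^{3/2}\delta$ of $\mathbf X$,*
- *length $J\le1+5k\ln(2+\Phi(\mathbf X))$,*
- *weight $O\big(\Phi(\mathbf X)+J(\gamma+\log(n+J))\big)$.*

*The cost is $\tilde O(nJ_*W_*)$, where $J_*$ and $W_*$ are the combined length and combined weight of the input and output lists.*

*Proof.* Put $\mathbf R_0=\mathbf X$. At step $j\ge1$, write $\mathbf R=\mathbf R_{j-1}$. Let $\mathbf a$ be a column of $\mathbf R$ of largest Euclidean norm $\mu$. If $\mu\le16n\delta$, stop. The remainder then has Frobenius norm at most $16n^{3/2}\delta$.

Otherwise put $\lambda_j=\ln(\mu/\delta)>\ln32$, and proceed as follows.

1. Round the entries of $\mathbf a$ to multiples of $\delta2^{-\lceil\log_2n\rceil}$, obtaining $\mathbf f$. Then $\|\mathbf f-\mathbf a\|\le\delta$ and $\mu/2\le\|\mathbf f\|\le2\mu$.
2. Let $r$ be least with $2^r\ge2j^2n\|\mathbf f\|/\delta$. Round the entries of $\mathbf R^\top\mathbf f/\|\mathbf f\|^2$ to multiples of $2^{-r}$, obtaining $\mathbf g$.
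3. Output the term $\mathbf f\mathbf g^\top$ and set $\mathbf R_j=\mathbf R-\mathbf f\mathbf g^\top$.

The entries of $\mathbf g$ are $O(1)$, so this term has width $O(\lambda_j+\gamma+\log(n+j))$. If $\mathbf P$ is the orthogonal projection onto $\mathbf f^\perp$, then

$$\mathbf R_j=\mathbf P\mathbf R+\mathbf E_j,\qquad\operatorname{rank}\mathbf E_j\le1,\qquad\|\mathbf E_j\|_F\le\delta/(2j^2).\tag{9}$$

*Weight.* Let $\mathbf N=\mathbf I+\mathbf R\mathbf R^\top/\delta^2$. Cramer's rule, in an orthonormal basis containing $\mathbf f/\|\mathbf f\|$, gives

$$\Phi(\mathbf P\mathbf R)=\Phi(\mathbf R)+\ln\frac{\mathbf f^\top\mathbf N^{-1}\mathbf f}{\|\mathbf f\|^2}.$$

We have $\|\mathbf N^{-1/2}\mathbf R\|_2\le\delta$ and $\|\mathbf N^{-1/2}\|_2\le1$. Since $\mathbf a$ is a column of $\mathbf R$, it follows that $\|\mathbf N^{-1/2}\mathbf f\|\le2\delta$. Hence $\Phi(\mathbf P\mathbf R)\le\Phi(\mathbf R)-2\lambda_j+\ln16$.

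At a matrix with singular values $\sigma_i$, the gradient of $\Phi$ has singular values $2\sigma_i/(\delta^2+\sigma_i^2)\le1/\delta$. Adding the rank-one matrix $\mathbf E_j$ therefore raises $\Phi$ by at most $\|\mathbf E_j\|_F/\delta\le1/2$. Since $\ln16+1/2<\ln32$,

$$\Phi(\mathbf R_j)\le\Phi(\mathbf R_{j-1})-\lambda_j.\tag{10}$$

Thus $\sum_j\lambda_j\le\Phi(\mathbf X)$, which proves the bound on the weight.

*Length.* A projection does not increase the Frobenius distance to the matrices of rank at most $k$. By (9), this distance stays below $\delta+\sum_j\delta/(2j^2)<2\delta$. So $\sum_{i>k}\sigma_i(\mathbf R)^2\le4\delta^2$. Using also $\sigma_1(\mathbf R)^2\le n\mu^2$ and $\mu/\delta>16n$, we get

$$\Phi(\mathbf R_{j-1})\le k\ln(1+n\mu^2/\delta^2)+4\le3k\lambda_j+4\le5k\lambda_j.$$

By (10), each step multiplies $\Phi$ by at most $1-1/(5k)$. Also by (10), a term is output only when $\Phi>1$. This proves the bound on $J$.

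*Cost.* We store $\mathbf R$ as the input list followed by the negated output terms. We keep its squared column norms exactly, through

$$\|(\mathbf R-\mathbf f\mathbf g^\top)\mathbf e_i\|^2=\|\mathbf R\mathbf e_i\|^2-2g_i(\mathbf R^\top\mathbf f)_i+g_i^2\|\mathbf f\|^2.$$

The initial norms come from the same identity, by inserting the input terms one at a time.

A term of width $W_i$ thus requires at most one column of $\mathbf R$, one product $\mathbf R^\top\mathbf f$, and $O(n)$ operations on numbers of $\tilde O(W_*)$ bits. By Lemma 1 this costs $\tilde O(n(W_*+J_*W_i))$. The sum over all $J_*$ terms is $\tilde O(nJ_*W_*)$. ∎

### 5.3 Completing the recursion

We show by induction that Algorithm 1 maintains (7), and that every block of level $\ell$ has a list with

$$\text{error}\le\delta_\ell,\qquad\text{length }\tilde O(2^\ell),\qquad\text{weight }\tilde O(h).\tag{11}$$

Assume this after node $m$. There are $O(\log n)$ blocks, so the residue and approximation lists both have length $\tilde O(n)$ and weight $\tilde O(h)$. They occupy $\tilde O(nh)$ bits. By Lemma 1 and (4), an entry query costs $\tilde O(h)$ and a vector query costs $\tilde O(nh)$. Steps 1 and 2 therefore cost $\tilde O(nh)$. Step 3 restores (7) at the same cost, by Lemma 3.

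In Step 4 we keep $\mathbf y$ and round $\mathbf z/(\Delta_m\Delta_{m+1})$ to multiples of $\delta_02^{-h-\lceil\log_2n\rceil}$. This gives a single dyadic term satisfying (11).

In Step 5, two blocks of level $\ell$ form a block $(i,j]$ of level $\ell+1$. Put $\delta=2\delta_\ell\le1$. The concatenated list has value

$$\mathbf X=\mathbf B_j-\mathbf B_i+\mathbf E,\qquad\|\mathbf E\|_F\le\delta.$$

So Lemma 4 applies with $k=2^{\ell+1}$. The new error is at most $(1+16n^{3/2})\delta\le\rho\delta_\ell=\delta_{\ell+1}$.

It remains to bound $\Phi(\mathbf X)$. Each $\Delta_m$ is a nonzero integer, so Hadamard's inequality gives

$$\det(\mathbf I+\mathbf B_m\mathbf B_m^\top)=\frac{\det(\mathbf I+\mathbf A_m\mathbf A_m^\top)}{\Delta_m^2}\le(1+n4^b)^n\le4^h.$$

Next, $\mathbf X\mathbf X^\top\preceq3(\mathbf B_i\mathbf B_i^\top+\mathbf B_j\mathbf B_j^\top+\delta^2\mathbf I)$, and hence

$$\mathbf I+\mathbf X\mathbf X^\top/\delta^2\preceq4\delta^{-2}\big(\mathbf I+\mathbf B_i\mathbf B_i^\top+\mathbf B_j\mathbf B_j^\top\big).$$

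For positive semidefinite $\mathbf Q,\mathbf Q'$ we have $\det(\mathbf I+\mathbf Q+\mathbf Q')\le\det(\mathbf I+\mathbf Q)\det(\mathbf I+\mathbf Q')$. Together with (6), this yields

$$\Phi(\mathbf X)\le n\ln(4/\delta^2)+2h\ln4=O\big(n(b+\log^2n)\big).$$

Lemma 4 now gives the length and weight in (11). These two bounds do not involve the length or weight of the input list, so the suppressed factors do not accumulate across levels.

The merge costs $\tilde O(2^\ell nh)$, and at most $m/2^{\ell+1}$ such merges occur among the first $m$ nodes. Summing over the levels and adding Steps 1–4 gives $\tilde O(mnh)=\tilde O(mn^2b)$. This proves Proposition 1. ∎
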